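# Sharp Epoch Length Thresholds for Variance Reduced Eigensolvers without Snapshot Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The block eigensolvers VR-PCA and SVRRG-EIGS were analyzed with a Procrustes step that rotates the snapshot towards the current iterate, but were run without it. We determine when this step can be dropped. Let $\alpha$ be the learning rate and $\tau$ the eigen-gap. Without alignment, the longest epoch for which local convergence is guaranteed has order $\tau/\alpha^3$ for SVRRG-EIGS and order $\alpha^{-2}\log(\tau/\alpha)$ for VR-PCA. Below these thresholds we prove linear convergence, with constants independent of the dimension and of the number of eigenvectors. Above them, on an explicit PCA problem, both algorithms fail to converge with probability one from almost every initial point. The cause is a random rotation of the basis inside the eigenspace. Deleting one term from the vector transport of SVRRG-EIGS removes the threshold.

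## 1 Introduction

Computing the top $k$ eigenvectors of an average of many matrices is a basic task in numerical computing and machine learning. Shamir's VR-PCA [11, 12] and the Riemannian eigensolver SVRRG-EIGS of Xu and Ke [15] do this at a linear rate with cheap stochastic steps. Following SVRG [4], they work in epochs of $m$ steps and correct each stochastic gradient using a snapshot taken at the start of the epoch.

For $k>1$ the target is a subspace, whereas the correction depends on a basis, or *frame*, of that subspace. The analyses in [12, 15] therefore rotate the snapshot at every step to match the current frame. The experiments in [11, 15] omit this rotation and work well, and Shamir remarks that it is unclear whether it is needed in practice.

We ask how long an epoch can be before the omitted rotation matters. For learning rates $\alpha$ below a constant multiple of the eigen-gap $\tau$, the answer is as follows.

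| Update | Longest epoch with guaranteed local convergence |
|---|---|
| VR-PCA, unaligned | of order $\alpha^{-2}\log(\tau/\alpha)$ |
| SVRRG-EIGS, unaligned | of order $\tau\alpha^{-3}$ |
| SVRRG-EIGS with horizontal transport, unaligned | no limit |
| Any of the three, aligned | no limit |

The first two rows are sharp up to absolute constants. Beyond them the algorithms can fail almost surely, so alignment is more than a device of proof. The rows also separate the Riemannian update from the Euclidean one by a polynomial factor. For comparison, the guarantees of [12, 15] require $m=O((k\alpha)^{-2})$ even with alignment.

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 states the results, and Section 5 gives the data set on which convergence fails. Section 6 discusses related work and Section 7 concludes. All proofs are in the appendix.

## 2 Preliminaries and Notations

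We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants implicit in $O(\cdot)$ and $\asymp$ are also absolute.

### 2.1 Matrix Eigen-decomposition

Let $A=\frac1L\sum_{l=1}^L A^{(l)}\in\mathbb R^{n\times n}$ be symmetric, with $\|A^{(l)}\|_2\le1$ for all $l$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ satisfy $\lambda_k-\lambda_{k+1}\ge\tau>0$. Write $A=V\Sigma V^\top+V_\perp\Sigma_\perp V_\perp^\top$, where $V$ holds the top $k$ eigenvectors and $\Sigma,\Sigma_\perp$ are diagonal.

### 2.2 The Stiefel Manifold

The iterates lie on $\mathrm{St}(n,k)=\{X\in\mathbb R^{n\times k}:X^\top X=I\}$. As in [12, 15], accuracy is measured by
$$\Theta(X)=k-\|V^\top X\|^2=\|V_\perp^\top X\|^2 .$$
Let $\Pi_X=I-XX^\top$ and $\mathrm{skew}(H)=(H-H^\top)/2$. The Riemannian gradient of $\frac12\mathrm{tr}(X^\top AX)$, the tangent projection and the polar factor are
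$$G(X)=\Pi_XAX,\qquad P_X(H)=\Pi_XH+X\,\mathrm{skew}(X^\top H),\qquad \mathrm{pol}(M)=M(M^\top M)^{-1/2}.$$
The first term of $P_X$ is called *horizontal* and moves the subspace. The second term only rotates the frame.

## 3 Eigensolvers without Alignment

### 3.1 Three Updates

An epoch starts at the snapshot $X=S=S_s$ and takes $m$ steps. Its last iterate becomes $S_{s+1}$. Each step draws $l$ independently and uniformly, sets $E=A^{(l)}-A$, and applies one of the following updates:

$$\text{VR-PCA:}\qquad X^+=\mathrm{pol}\big(X+\alpha[AX+E(X-S)]\big),\tag{1}$$
$$\text{SVRRG-EIGS:}\qquad X^+=\mathrm{pol}\big(X+\alpha[\Pi_X(A+E)X-P_X(\Pi_SES)]\big),\tag{2}$$
$$\text{horizontal:}\qquad X^+=\mathrm{pol}\big(X+\alpha[\Pi_X(A+E)X-\Pi_X\Pi_SES]\big).\tag{3}$$

Update (3) is update (2) with the skew term of the transport deleted. The *aligned* version of an update replaces $S$ at every step by $SB$, where the orthogonal matrix $B$ minimizes $\|X-SB\|$. Updates are unaligned unless we say otherwise.

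### 3.2 Drift of the Frame

Put
$$\mu=\alpha/\tau,\qquad \kappa=m\alpha^2 .$$
The following informal picture explains the thresholds. Suppose the snapshot has error $\Theta(S)=\tilde y^2$, and the frame has since turned by an angle $\rho$. The gradient noise has variance about $\tilde y^2+\rho^2$, so the subspace error settles near $\mu(\tilde y^2+\rho^2)$. No force pulls the frame back.

In (2) the frame takes random steps of size $\alpha\tilde y$. Hence $\rho^2\approx\kappa\tilde y^2$, and progress stops when $\mu\kappa\approx1$. In (1) the size of these steps grows with $\rho$ itself. Hence $\rho^2\approx e^{c\kappa}\tilde y^2$, and progress stops when $\kappa\approx\log(1/\mu)$. In (3) the frame moves only at second order.

Accordingly, define
$$T=\kappa=m\alpha^2\ \text{ for (1)},\qquad T=\mu\kappa=m\alpha^3/\tau\ \text{ for (2)}.$$

## 4 Theoretical Analysis

**Theorem 4.1 (Convergence).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\Lambda=(1+\kappa)e^{C_0T}$ for (1) and (2). Let $\Lambda=1$ for (3) and for the aligned updates. Suppose that $\alpha\le c_0\tau$, $m\ge2/(\alpha\tau)$, $\Theta(S_0)\le\frac12$, and*
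$$\varrho:=2e^{-2\alpha\tau m}+C_0\,\mu\Lambda\le\tfrac12 .$$
*Then there is an event $\mathcal G$ of probability at least $1-C_0\kappa(1+\kappa)^2\Lambda\,\Theta(S_0)$ such that*
$$\mathbb E[\Theta(S_s)\mathbf 1_{\mathcal G}]\le2\varrho^s\,\Theta(S_0)\qquad\text{for all }s\ge0.$$
*The condition $\varrho\le\frac12$ holds for (1) if $m\le c_0\alpha^{-2}\log(\tau/\alpha)$, for (2) if $m\le c_0\tau\alpha^{-3}$, and for the other updates without any upper bound on $m$.*

**Theorem 4.2 (Failure).** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\tau\le c_1$ and $\alpha\le c_1\tau$. There is a problem with $n=64$, $k=32$, components $A^{(l)}=x_lx_l^\top$ with $\|x_l\|\le1$, and eigen-gap in $[\tau,2\tau]$, on which (1) and (2) behave as follows.*

*(a) For every $m\ge1$,*
$$\liminf_{\Theta(S_0)\downarrow0}\ \exp\mathbb E\log\frac{\Theta(S_1)}{\Theta(S_0)}\ \ge\ c_1\,\mu(1+\kappa)e^{c_1T}.$$

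*(b) Suppose $m\ge C_1\alpha^{-2}\log(\tau/\alpha)$ for (1), or $m\ge C_1\tau\alpha^{-3}$ for (2). Then for almost every $S_0\in\mathrm{St}(n,k)$, with probability one, $\limsup_s\Theta(S_s)>0$. For (2), moreover, $\limsup_s\Theta(S_s)\ge\frac14$.*

The lower bound in (a) has the same form as the term $\mu\Lambda$ in $\varrho$. The theorems therefore identify the noise term of the convergence factor as well as the threshold. For SVRRG-EIGS below its threshold, this term has order
$$\alpha/\tau+m\alpha^3/\tau .$$

The data set in Theorem 4.2 does not depend on $m$. On this data set, with the same $\alpha$ and $m$ as in (b), Theorem 4.1 shows that update (3) and the aligned updates converge with probability tending to one as $\Theta(S_0)\to0$.

Theorem 4.1 also strengthens the guarantees of [12, 15] for short epochs. Given $\varphi,\varepsilon\in(0,\frac12)$, take $\alpha=c\varphi\tau$ and $m=\lceil2/(\alpha\tau)\rceil$, so that $\kappa=O(c\varphi)$. By Markov's inequality, from any start with $\Theta(S_0)\le\frac12$, every update reaches $\Theta\le\varepsilon$ with probability at least $1-\varphi$ after
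$$O\Big(\Big(L+\frac1{\varphi\tau^2}\Big)\log\frac1{\varphi\varepsilon}\Big)$$
products of a component with an $n\times k$ matrix. At constant confidence, [12] uses alignment and epochs of length of order $k^2/\tau^2$.

The proof of Theorem 4.1 uses coordinates in which the gradient flow is linear and leaves the frame fixed. Their derivatives turn out to be bounded independently of $n$, $k$ and $\tau$. For Theorem 4.2, growth in mean square would not suffice, since it is compatible with almost sure convergence. We bound the expected logarithm of the error instead. This requires controlling the rare epochs in which the noise almost cancels the error.

## 5 A Hard Data Set

The data are the vertices and the center of a box in $\mathbb R^{64}$:
$$x=a\,(u,\beta v)\quad\text{for }u,v\in\{\pm1\}^{32},\qquad\text{and}\qquad x=0 .$$
Thus $L=2^{64}+1$. With $p=1-1/L$, we have $A=pa^2\,\mathrm{diag}(I,\beta^2I)$, and the eigen-gap is $\tau'=pa^2(1-\beta^2)$.

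Choose $a^2\in(\frac1{128},\frac1{64}]$ so that $\alpha a^2=3\cdot2^{-j}$ for an integer $j$. Put $\beta=1-2^{-i}$, where $i$ is the largest integer for which $\tau'\ge\tau$. For small $\tau$ this gives $\tau'\le2\tau$, $\beta\ge0.9$, and $2^i,2^j\le C/\alpha$.

Repeating all data points equally often does not change the law of the iterates. So under a rule such as $m=L/2$, used in [15], duplicating the data enough times causes failure if the learning rate is held fixed.

## 6 Related Work

The closest works are [12, 15]. We take from them the algorithms, the potential $\Theta$, and the division of the proof into one iteration, one epoch and one run. Riemannian SVRG for general objectives is studied in [3, 5, 17]. With one sample per step, the non-convex analyses in [3, 17] take $\alpha$ of order $m^{-2/3}$. Jiang et al. [3] do not align, and prove local linear convergence for a randomly selected snapshot, assuming that the iterates stay near their limit.

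Xu and Gao [14] extend the theory of block solvers beyond local, gap-dependent rates. Wang, Hu and Wai [13] analyze an incremental method that uses stale gradients without transport. Shift-and-invert methods [2] have better complexity in some regimes, but are different algorithms. These works give sufficient conditions for convergence. We know of no earlier result showing that omitting alignment can prevent convergence, or locating the epoch length at which it does.

Several of our tools are standard. Horizontal projection is the usual transport on the Grassmann manifold [1]. The flow $\dot X=G(X)$ is Oja's flow, whose reduction to a Riccati equation is classical [16]. Following a stochastic process through the limit map of its mean flow goes back to Katzenberger [6], and was applied to SGD in [8]. Rotational drift under stochastic learning rules without variance reduction is studied in [9, 10]. Our logarithmic and negative-power Lyapunov functions follow Lamperti's method for proving transience [7].

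## 7 Conclusion

Snapshot alignment can be dropped for epochs up to order $\alpha^{-2}\log(\tau/\alpha)$ in VR-PCA and $\tau\alpha^{-3}$ in SVRRG-EIGS, and in general no further. Horizontal transport removes this restriction at no extra cost.

The results are worst-case, and our absolute constants are large. For $m\gg\alpha^{-2}$, the basin guaranteed by Theorem 4.1 shrinks as $m$ grows. We have not determined its true size, or the smallest $k$ for which failure occurs.

# APPENDIX: Supplementary Material

## A Useful Lemmas

### A.1 Definitions and Basics

We write $|M|$ for the entrywise modulus of a matrix. Inequalities between matrices are entrywise. Thus $|MN|\le|M||N|$, and $|M|$ has the same Frobenius norm as $M$.

When $Q=V^\top X$ is invertible, set $Y=Y(X)=V_\perp^\top XQ^{-1}$, so that $X=(V+V_\perp Y)Q$. For $X\in\mathrm{St}(n,k)$, the singular values of $Y$ are the tangents of the principal angles between $X$ and $V$. Hence $\Theta\le\|Y\|^2$ and $\|Q^{-1}\|_2^2=1+\|Y\|_2^2$. Also $\|Y\|^2\le2\Theta$ when $\Theta\le\frac12$.

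For $X,S\in\mathrm{St}(n,k)$,
$$\|G(X)\|\le2\sqrt{\Theta(X)},\quad \|\Pi_SX\|\le\sqrt{\Theta(X)}+\sqrt{\Theta(S)},\quad \min_{B^\top B=I}\|X-SB\|\le\sqrt2\,\|\Pi_SX\|.\tag{4}$$
The first two bounds follow by inserting $I=VV^\top+V_\perp V_\perp^\top$. The third follows from $1-\cos\phi\le\sin^2\phi$ for each principal angle $\phi$.

Finally, let $\mathcal HY=Y\Sigma-\Sigma_\perp Y$. This operator multiplies each entry of $Y$ by a number in $[\tau,2]$.

### A.2 Lemmas

**Lemma A.1.** *Let $X\in\mathrm{St}(n,k)$, let $J$ be symmetric with $\|J-I\|_2\le\frac14$, and let $\|H\|_2\le\frac14$. Then*
$$\mathrm{pol}(XJ+H)=X+\Pi_XHJ^{-1}+X\Gamma+O(\|H\|^2),$$
*where $\Gamma J+J\Gamma=2\,\mathrm{skew}(X^\top H)$. In particular, $\|\Gamma\|\le2\|\mathrm{skew}(X^\top H)\|$.*

*Proof.* Along the segment from $XJ$ to $XJ+H$, all singular values lie in $[\frac12,\frac32]$. Differentiating
$$\mathrm{pol}(M)=\frac2\pi\int_0^\infty M(t^2I+M^\top M)^{-1}dt$$
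twice therefore bounds the remainder by $C\|H\|^2$. For the linear term, differentiate the polar decomposition to get $H=\dot XJ+X\dot J$, where $\dot J$ is symmetric and $\Gamma=X^\top\dot X$ is skew. Now apply $\Pi_X$ and $\mathrm{skew}(X^\top\cdot)$ to this identity. ∎

The next lemma constructs the frame to which the gradient flow converges.

**Lemma A.2.** *Let $\mathcal B=\{X\in\mathrm{St}(n,k):\|Y(X)\|\le2\}$. On the set of matrices within distance $c$ of $\mathcal B$, there is a smooth map $U$ into $\mathbb R^{k\times k}$ such that the first two derivatives of $Y$ and $U$ are bounded by $C$. For $X\in\mathcal B$:*

1. *$\mathrm dY[G(X)]=-\mathcal HY$ and $\mathrm dU[G(X)]=0$.*
2. *$\|\mathrm dU[N]\|\le C\|Y\|\|N\|$ whenever $X^\top N=0$.*
3. *$\|X-VU\|\le C\|Y\|$.*

*Proof.* Along the flow $\dot X=G(X)$, direct differentiation gives $\dot Y=-\mathcal HY$. The identity $X^\top\dot X=0$ gives $\dot Q=-(I+Y^\top Y)^{-1}Y^\top\dot YQ$. Therefore $Q_t=\Psi_t(Y)Q$, where
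$$Y_t=e^{-t\mathcal H}Y,\qquad K_t=(I+Y_t^\top Y_t)^{-1},\qquad \dot\Psi_t=-K_tY_t^\top\dot Y_t\Psi_t,\qquad\Psi_0=I .$$

We bound $\Psi_t$ for *complex* $Y$ in $\mathcal D=\{\|Y\|<5,\ \|\mathrm{Im}\,Y\|<\frac12\}$, where $\top$ still means transpose. The path $Y_t$ stays in $\mathcal D$. The Hermitian part of $I+Y_t^\top Y_t$ has eigenvalues at least $\frac34$, so $\|K_t\|_2\le\frac43$. Since $K_t=I-K_tY_t^\top Y_t$, the matrix $|K_t|$ has spectral norm less than $35$.

Each entry of $Y_t$ moves monotonically along a segment to zero. Partition $[0,\infty]$ into intervals $[t_0,t_1]$ on which $\Delta=|Y_{t_0}|-|Y_{t_1}|$ has norm $10^{-3}$, or at most this on the last interval. These nonnegative matrices sum to $|Y|$, so their squared norms sum to at most $25$. The number of intervals is thus bounded by an absolute constant.

On one interval we have $\int|\dot Y_t|\,dt=\Delta$ and
$$|Y_t^\top Y_t-Y_{t_0}^\top Y_{t_0}|\le H:=\Delta^\top|Y|+|Y|^\top\Delta,\qquad\|H\|\le10^{-2}.$$
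The Neumann series gives $|K_t|\le\bar K:=\sum_{j\ge0}(|K_{t_0}|H)^j|K_{t_0}|$, with $\|\bar K\|_2\le70$. Hence
$$\int_{t_0}^{t_1}|K_tY_t^\top\dot Y_t|\,dt\le M:=\bar K|Y|^\top\Delta,\qquad\|M\|\le\tfrac12 .$$
The $j$-th iterated integral in the series for the propagator over this interval is bounded entrywise by $M^j$. So the propagator is within Frobenius distance $1$ of $I$. Multiplying over the intervals shows that $\|\Psi_t-I\|\le C$ and that $\Psi=\lim_{t\to\infty}\Psi_t$ exists.

As a bounded pointwise limit of holomorphic maps, $\Psi$ is holomorphic on $\mathcal D$. Cauchy's estimates on complex lines bound its first two derivatives by $C$ at real $Y$ with $\|Y\|\le4$. Since $\Psi$ is even and $\Psi(0)=I$, at these points we also have $\|\mathrm d\Psi\|\le C\|Y\|$ and $\|\Psi-I\|\le C\|Y\|^2$.

Set $U=\Psi(Y)Q$. Within distance $c$ of $\mathcal B$ we have $\|Q\|_2,\|Q^{-1}\|_2,\|Y\|\le3$, which gives the derivative bounds. Property 1 holds because $U=\lim_tQ_t$ is constant along the flow. For property 2, use
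$$\mathrm dU[N]=\mathrm d\Psi[\mathrm dY[N]]\,Q+\Psi V^\top N$$
and note that $X^\top N=0$ implies $V^\top N=-Y^\top V_\perp^\top N$. Property 3 follows from $X-VU=V(I-\Psi)Q+V_\perp YQ$. ∎

## B Main Proof: Convergence

Throughout this section $\alpha\le c\tau$, with $c$ small.

### B.1 One Iteration Analysis

Write $\tilde Y=Y(S)$, $y=\|Y(X)\|$, $\tilde y=\|\tilde Y\|$, $\rho=\|U(X)-U(S)\|$, and $d=y+\tilde y+\rho$.

**Lemma B.1.** *If $y\le2$ and $\tilde y,\rho\le1$, then*
$$Y^+=(I-\alpha\mathcal H)Y+\alpha\xi+O(\alpha^2d),\qquad U^+=U+\alpha\zeta+O(\alpha^2d^2),$$
*where $\xi,\zeta$ have conditional mean zero and $\|\xi\|\le Cd$. Moreover,*
$$\|\zeta\|\le Cd\ \text{ for (1)},\qquad\|\zeta\|\le C(y+\tilde y)\ \text{ for (2)},\qquad\|\zeta\|\le Cyd\ \text{ for (3)}.$$
*For aligned updates, the statement about $Y^+$ holds with $\rho$ replaced by $0$.*

*Proof.* Each update has the form $X^+=\mathrm{pol}(XJ+\alpha(G+W))$, with $G=G(X)$ and $\mathbb EW=0$. For (1), $J=I+\alpha X^\top AX$ and $W=E(X-S)$. For (2), $J=I$ and
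$$W=\Pi_XE(X-S)-\Pi_X(X-S)S^\top ES-X\,\mathrm{skew}(X^\top\Pi_SES).\tag{5}$$
For (3), the last term is absent. In each case $\|W\|\le C\|X-S\|\le Cd$, by property 3 of Lemma A.2. Lemma A.1 gives
$$X^+-X=\alpha\big(G+G(J^{-1}-I)+\Pi_XWJ^{-1}+X\Gamma\big)+O(\alpha^2d^2),$$
where $\Gamma$ is linear in $W$. We have $\|\Gamma\|\le Cd$ for (1), $\|\Gamma\|\le C(y+\tilde y)$ for (2) by (4), and $\Gamma=0$ for (3).

Expand $Y$ and $U$ to second order. Let $\xi,\zeta$ be the images of $\Pi_XWJ^{-1}+X\Gamma$ under $\mathrm dY,\mathrm dU$. Properties 1 and 2 of Lemma A.2 give the stated drifts and bounds. The remaining term $\alpha G(J^{-1}-I)$ is horizontal and has norm $O(\alpha^2y)$. It therefore changes $Y$ by $O(\alpha^2y)$ and $U$ by $O(\alpha^2y^2)$.

With alignment, (4) gives $\|W\|\le C(y+\tilde y)$ directly. ∎

### B.2 One Epoch Analysis

Let $r=1/(2\max\{1,\kappa\})$. At step $t$ of an epoch, put $z_t=\|Y_t-(I-\alpha\mathcal H)^t\tilde Y\|$. Let $\sigma$ be the first $t$ with $\max\{z_t,\rho_t\}>r$. For aligned updates, set $\rho_t=0$ throughout. We write $\mathbb E_t$ for expectation conditional on the first $t$ steps.

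**Lemma B.2.** *If $\tilde y\le2r$, then*
$$\mathbb E[y_m^2;\,\sigma>m]\le(2e^{-2\alpha\tau m}+C\mu\Lambda)\,\tilde y^2,\qquad \mathbb P(\sigma\le m)\le C\kappa(1+\kappa)^2\Lambda\,\tilde y^2 .$$

*Proof.* For $t<\sigma$, Lemma B.1 applies and $d\le z_t+2\tilde y+\rho_t\le6r$. Squaring its first expansion and using $\alpha\le c\tau$ gives
$$\mathbb E_tz_{t+1}^2\le(1-\alpha\tau)z_t^2+C\alpha^2(\tilde y^2+\rho_t^2).\tag{6}$$
Its second expansion gives $\mathbb E_t\rho_{t+1}^2\le\rho_t^2+C\alpha^2(\mathbb E_t\|\zeta\|^2+d^3)$. Hence
$$\mathbb E_t\rho_{t+1}^2\le\rho_t^2+C\alpha^2\big(\chi_1(z_t^2+\tilde y^2)+\chi_2\rho_t^2\big),\tag{7}$$
where $(\chi_1,\chi_2)$ is $(1,1)$ for (1), $(1,r)$ for (2), $(r,r)$ for (3), and $(0,0)$ with alignment.

Let $b_t=\tilde y^2+\max_{j\le t}\mathbb E\rho_{j\wedge\sigma}^2$. Since $z_0=0$, unrolling (6) gives $\mathbb E[z_t^2;\sigma>t]\le C\mu b_t$. Substituting this in (7),
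$$b_{t+1}\le b_t+C\alpha^2\big(\chi_1\tilde y^2+(\chi_1\mu+\chi_2)b_t\big).$$
Because $\kappa r\le\frac12$, it follows that
$$b_m\le(1+C\kappa\chi_1)\,e^{C\kappa(\chi_1\mu+\chi_2)}\,\tilde y^2\le C\Lambda\tilde y^2 .$$
The first claim now follows from $y_m\le e^{-\alpha\tau m}\tilde y+z_m$.

Summing (6) and (7) up to time $m\wedge\sigma$ gives $\mathbb E(z_{m\wedge\sigma}^2+\rho_{m\wedge\sigma}^2)\le C\kappa b_m$. Markov's inequality at level $r^2$ proves the second claim. ∎

### B.3 One Run Analysis

We have $\|Y(S_0)\|^2\le2\Theta(S_0)\le1$. If $\|Y(S_0)\|>2r$, then $\kappa>1$ and $\kappa^2\Theta(S_0)>\frac12$. The probability bound in Theorem 4.1 is then vacuous, so assume $\|Y(S_0)\|\le2r$.

Call an epoch good if $\sigma>m$. A good epoch ends with $y_m\le e^{-2}\cdot2r+r\le2r$, so Lemma B.2 applies again to the next epoch. Let $\mathcal G_s$ be the event that the first $s$ epochs are good. By induction,
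$$\mathbb E[\|Y(S_s)\|^2;\mathcal G_s]\le2\varrho^s\Theta(S_0),\qquad \mathbb P(\mathcal G_s\setminus\mathcal G_{s+1})\le C\kappa(1+\kappa)^2\Lambda\varrho^s\Theta(S_0).$$
Take $\mathcal G=\bigcap_s\mathcal G_s$ and sum the geometric series.

Finally, $\mu\Lambda\le\mu e^{(C_0+1)\kappa}$ for (1), and $\mu\Lambda=(\mu+T)e^{C_0T}$ for (2). Together with $2e^{-4}<\frac14$, this gives the last assertion of Theorem 4.1 when $c_0$ is small. ∎

## C Main Proof: Failure

We use the data of Section 5, with $\tau$ and $\alpha/\tau$ small. Set
$$\iota=1,\quad h=\frac{\alpha a^2}{1+\alpha pa^2}\quad\text{for (1)};\qquad\quad \iota=0,\quad h=\alpha a^2\quad\text{for (2)}.$$
Also put
$$g=hp(1-\beta^2),\qquad\nu=h^2/g,\qquad\omega=\max\{\iota,\nu\},\qquad T'=m\omega h^2 .$$
Then $g\le h\le\alpha$, $h\asymp\alpha$, $g\asymp\alpha\tau$, $\nu\asymp\mu$ and $T'\asymp T$. We may assume that $g$ and $\nu$ are smaller than any given absolute constant.

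### C.1 One Iteration Analysis

The updates commute with right multiplication of $X$ and $S$ by a common orthogonal matrix. Near the solution we may therefore take $S=\mathrm{pol}(V+V_\perp\tilde Y)$. To first order in $\tilde Y$, the iterates are $X=V(I+\Omega)+V_\perp Y$ with $\Omega$ skew.

Write $D=Y-\tilde Y$ and $E=a^2F$, and split $F$ into $32\times32$ blocks. By Lemma A.1 and (5), the linearized step is
$$Y^+=(1-g)Y+h\xi,\qquad\Omega^+=\Omega+h\zeta,\tag{8}$$
$$\xi=F_{21}\Omega+F_{22}D-(1-\iota)DF_{11},\qquad\zeta=\mathrm{skew}(F_{12}D+\iota F_{11}\Omega).$$
It starts from $Y_0=\tilde Y$ and $\Omega_0=0$. Thus $Y_m=M\tilde Y$, where the random linear map $M$ is the derivative of the epoch at the solution. In Sections C.1 and C.2 we study (8) with $\|\tilde Y\|=1$.

**Lemma C.1.** *Conditionally on the current state, $\xi$ and $\zeta$ have mean zero, and*
$$\mathbb E\|\xi\|^2\ge12(\|D\|^2+\|\Omega\|^2),\qquad\mathbb E\|\zeta\|^2\ge12(\|D\|^2+\iota\|\Omega\|^2).$$
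*For every sample, $\|\xi\|^2$ and $\|\zeta\|^2$ are at most $C$ times the respective right-hand sides. For every fixed $Z$ with $\|Z\|=1$,*
$$\mathbb E\langle Z,\xi\rangle^2\le\tfrac1{14}\mathbb E\|\xi\|^2,\qquad\mathbb E\langle Z,\zeta\rangle^2\le\tfrac1{14}\mathbb E\|\zeta\|^2 .$$

*Proof.* Let $\chi$ indicate that a vertex was drawn. Then $F=\chi F^\circ+(\chi-p)\,\mathrm{diag}(I,\beta^2I)$, where
$$F^\circ_{11}=uu^\top-I,\qquad F^\circ_{21}=\beta vu^\top,\qquad F^\circ_{22}=\beta^2(vv^\top-I).$$
These three blocks are mutually uncorrelated. For any fixed $H$, we have $\mathbb E\langle vu^\top,H\rangle^2=\|H\|^2$ and $\mathbb E\langle uu^\top-I,H\rangle^2\le2\|H\|^2$. We also use
$$\mathbb E(uu^\top-I)^2=31I,\qquad\|\mathrm{skew}(uw^\top)\|^2=\tfrac12\big(\|u\|^2\|w\|^2-\langle u,w\rangle^2\big),\qquad\|\Omega\|_2^2\le\tfrac12\|\Omega\|^2 .$$
These facts give the following table.

| Term | Mean squared norm | Bound on $\mathbb E\langle Z,\cdot\rangle^2$ |
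|---|---|---|
| $F^\circ_{21}\Omega$ | $32\beta^2\Vert\Omega\Vert^2$ | $\beta^2\Vert\Omega\Vert^2$ |
| $F^\circ_{22}D$ | $31\beta^4\Vert D\Vert^2$ | $2\beta^4\Vert D\Vert^2$ |
| $DF^\circ_{11}$ | $31\Vert D\Vert^2$ | $2\Vert D\Vert^2$ |
| $\mathrm{skew}(F^\circ_{12}D)$ | $\frac{31}2\beta^2\Vert D\Vert^2$ | $\beta^2\Vert D\Vert^2$ |
| $\mathrm{skew}(F^\circ_{11}\Omega)$ | $15\Vert\Omega\Vert^2$ | $\Vert\Omega\Vert^2$ |

In each row, the ratio of the last entry to the middle one is at most $\frac1{15}$. The factor $\chi$ multiplies both entries by $p$. The diagonal part of $F$ is uncorrelated with $\chi F^\circ$. It adds at most $2^{-64}\|D\|^2$ to the moments of $\xi$, and at most $2^{-64}\iota\|\Omega\|^2$ to those of $\zeta$. The claims follow from $\beta\ge0.9$ and $\|F\|\le C$. ∎

We track the size of the state and the relative size of $Y$:
$$R=1+\|\Omega\|^2+\nu\|Y-2\tilde Y\|^2,\qquad\eta=\frac{\|Y\|^2}{\nu R}.$$
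Since $\nu$ is small,
$$\nu\|D\|^2\le2R,\qquad R\le2+\|\Omega\|^2+\|D\|^2 .\tag{9}$$

**Lemma C.2.** *Let $\delta=R^+/R-1$. Conditionally on the current state, $|\delta|\le C\sqrt g$, $|\mathbb E\delta|\le Cg$, and*
$$\mathbb E\log R^+\ge\log R+\frac{h^2}3\Big(\frac1R+\omega\Big).$$

*Proof.* Let $\bar R$ be $R$ with $Y$ replaced by $(1-g)Y$. Since $\langle Y,Y-2\tilde Y\rangle=\|D\|^2-1$ and $\nu g=h^2$,
$$\bar R-R=2h^2(1-\|D\|^2)+gh^2\|Y\|^2=O(gR).$$
Moreover,
$$R^+=\bar R+2h\ell+h^2(\|\zeta\|^2+\nu\|\xi\|^2),\qquad\ell=\langle\Omega,\zeta\rangle+\nu\langle(1-g)Y-2\tilde Y,\xi\rangle .$$
Put $\mathcal V=\mathbb E(\|\zeta\|^2+\nu\|\xi\|^2)$. Lemma C.1, (9), and the Minkowski and Cauchy–Schwarz inequalities give
$$h^2\mathcal V\le CgR,\qquad \ell^2\le C\bar R\mathcal V,\qquad\mathbb E\ell=0,\qquad\mathbb E\ell^2\le\bar R\mathcal V/14 .$$
Write $\delta=2h\ell/R+\delta'$. Then $|\delta'|\le Ch^2(\mathcal V+1)/R\le Cg$, which proves the first two claims. For small $g$ we also get
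$$\mathbb E\delta\ge\frac{h^2}R(\mathcal V+2-2\|D\|^2),\qquad \mathbb E\delta^2\le\frac{8h^2\mathbb E\ell^2}{R^2}+2\,\mathbb E\delta'^2\le\frac{h^2}R\Big(\frac23\mathcal V+1\Big).$$
Now use $\log(1+\delta)\ge\delta-\delta^2$ and $\mathcal V\ge12(\|D\|^2+\omega\|\Omega\|^2)$ to obtain
$$\mathbb E\log(1+\delta)\ge\frac{h^2}R\big(1+2\|D\|^2+4\omega\|\Omega\|^2\big).$$
By (9), the bracket is at least $(1+\omega R)/3$. ∎

**Lemma C.3.** *There is an absolute constant $K\ge1$ such that $w=\eta+Kg$ satisfies, conditionally on the current state,*
$$\mathbb E(w^+)^{-4}\le(1-g)w^{-4}+Cg .$$

*Proof.* The constants below do not depend on $K$. Put $\gamma=\mathbb E\|\xi\|^2/R$. From (9) and $1\le2\|Y\|^2+2\|D\|^2$ we get
$$R\le5(\|\Omega\|^2+\|D\|^2)+4\|Y\|^2\le\gamma R+4\nu\eta R.$$
Hence $\gamma\ge1-\eta$. Also $\|\xi\|^2\le CR(1+\eta)$ for every sample.

Define
$$\epsilon=\frac{\|Y^+\|^2-\|Y\|^2}{\nu R}=\ell+\frac{g\|\xi\|^2}R-(2g-g^2)\eta,\qquad\text{where now}\quad\ell=\frac{2(1-g)h\langle Y,\xi\rangle}{\nu R}.$$
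By Lemma C.1, $\mathbb E\ell=0$, $\ell^2\le Cg\eta(1+\eta)$, and $\mathbb E\ell^2\le\frac27g\eta\gamma$.

The increment of $w$ is $\Delta=(\epsilon-\eta\delta)/(1+\delta)$. Since $g\le w$, Lemma C.2 gives $|\epsilon-\eta\delta|\le C\sqrt g(\sqrt w+w)$. Therefore $\Delta=\epsilon-\eta\delta+O(g(\sqrt w+w))$, and so
$$\frac{|\Delta|}w\le C(K^{-1/2}+\sqrt g),\qquad\mathbb E\Delta\ge g\gamma-Cg(\sqrt w+w),\qquad|\Delta-\ell|\le C(g+\sqrt g\,w).$$
The last bound implies $\mathbb E\Delta^2\le\frac{12}{11}\mathbb E\ell^2+C(g^2+gw^2)$.

For large $K$ and small $g$, the inequality $(1+x)^{-4}\le1-4x+11x^2$ applies to $x=\Delta/w$. It yields
$$w^4\,\mathbb E(w^+)^{-4}\le1-\frac gw\Big[\frac47\gamma-C\Big(\sqrt w+w+\frac1K\Big)\Big]\le1-\frac gw\Big[\frac14-Cw\Big].$$
The second step uses $\gamma\ge1-w$, Young's inequality for $\sqrt w$, and a large choice of $K$. Finally, $(C+1)w^{-4}-\frac14w^{-5}$ is bounded above on $w>0$, which proves the lemma. ∎

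### C.2 One Epoch Analysis

Lemma C.3 says nothing about $\eta$ below the scale $g$, and a single sample sequence with $Y_m=0$ would make $\mathbb E\log\|Y_m\|$ equal to $-\infty$. The arithmetic choice of $a$ and $\beta$ excludes this, by a denominator argument of Liouville type.

**Lemma C.4.** *For every sample sequence and every unit $\tilde Y$, we have $\|M\tilde Y\|\ge\alpha^{Cm}$.*

*Proof.* One step of (8) acts on the entries of $(Y,\Omega,\tilde Y)$ by a matrix $I+h\mathcal N$. Here $\|\mathcal N\|_2\le C$, and $2L4^i\mathcal N$ has integer entries. The number $h$ equals $3/2^j$ or $3L/(2^jL+3\cdot2^{64})$, and $3$ does not divide $L$.

Hence there is a positive integer $q\le C\alpha^{-3}$, prime to $3$, such that every matrix $q(I+h\mathcal N)$ is integral and congruent to $qI$ modulo $3$. It follows that $q^mM$ is an integer matrix of size $1024$, congruent to $q^mI$ modulo $3$. Its determinant is a nonzero integer, so $|\det M|\ge q^{-1024m}$. Since $\|M\|_2\le2^{m+1}$, the least singular value of $M$ is at least $\alpha^{Cm}$. ∎

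**Lemma C.5.** *For every $m\ge1$ and every unit $\tilde Y$,*
$$\exp\mathbb E\log\|M\tilde Y\|^2\ge c\,\nu(1+mh^2)\,e^{T'/10}.$$

*Proof.* Let $\Phi_t=\exp\mathbb E\log R_t$, so that $\Phi_0\ge1$. Jensen's inequality gives $\mathbb E(1/R_t)\ge1/\Phi_t$. By Lemma C.2,
$$\Phi_{t+1}\ge\Phi_t+\tfrac13h^2(1+\omega\Phi_t).$$
Thus $1+\omega\Phi_m\ge(1+\omega)(1+\omega h^2/3)^m\ge(1+\omega)e^{T'/4}$. Using $e^x-1\ge xe^{x/2}$ for $x\ge0$, we obtain
$$\Phi_m\ge(1+mh^2/4)\,e^{T'/8}.\tag{10}$$

Next we bound $\mathbb E\log\eta_m$. Since $w_0\ge1$, Lemma C.3 gives $\mathbb Ew_m^{-4}\le C$. On the event $\eta_m\ge Kg$ we have $\eta_m\ge w_m/2$, so $\log\eta_m\ge-1-w_m^{-4}$.

The complementary event has probability at most $Cg^4$, by Markov's inequality. On it, Lemma C.4 and $R_m\le2^{m+1}$ give $\log\eta_m\ge-Cm\log(1/\alpha)$. Since $mg^4\le mh^4\le gT'\le\alpha T'$, for small $\alpha$ we conclude that
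$$\mathbb E\log\eta_m\ge-C-C\alpha\log(1/\alpha)\,T'\ge-C-T'/40 .$$
Combine this with (10) and $\|M\tilde Y\|^2=\nu R_m\eta_m$. ∎

### C.3 One Run Analysis

We now return to the nonlinear algorithms and prove Theorem 4.2.

**Part (a).** For fixed $m$ there are finitely many sample sequences. Each defines a smooth epoch map that fixes the solution. Its derivative $M$ there is invertible by Lemma C.4. Hence, uniformly as $\tilde Y\to0$,
$$\frac{\Theta(S_1)}{\Theta(S_0)}=(1+o(1))\frac{\|M\tilde Y\|^2}{\|\tilde Y\|^2}.\tag{11}$$
Lemma C.5 now gives (a).

**Part (b): non-convergence.** For large $C_1$, the right-hand side of (a) exceeds $2$. By (11), there is $\epsilon_0>0$ such that, whenever $0<\Theta(S_s)\le\epsilon_0$, the increment of $\log\Theta(S_s)$ is bounded and has conditional mean at least $\frac12$. Up to and including the time it leaves this region, $\log\Theta(S_s)$ is bounded above. Optional stopping shows that the exit time has finite mean. Thus, almost surely, either $\Theta(S_s)=0$ for some $s$, or $\Theta(S_s)>\epsilon_0$ infinitely often.

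Fix $s$ and a sample sequence for the first $s$ epochs. Then $\Theta(S_s)$ is a real analytic function of $S_0$ on the connected manifold $\mathrm{St}(64,32)$, because every argument of $\mathrm{pol}$ has full rank. By (11), this function is not identically zero, so its zero set is null. There are only countably many such functions. Hence for almost every $S_0$ the first alternative never occurs, and $\Theta(S_s)>\epsilon_0$ infinitely often with probability one.

**Part (b): the bound $\frac14$ for (2).** Consider an epoch in which every sample is the center $x=0$. Its steps are
$$X^+=\mathrm{pol}\big(X+\alpha P_X(G(S))\big).$$
By the CS decomposition, after a right rotation the columns of $S$ lie in mutually orthogonal planes. Each plane is spanned by a top eigenvector and a bottom eigenvector of $A$. These planes are invariant under $A$, so the steps act on each column separately.

Suppose a column starts at principal angle $\phi$ and has turned through an angle $\psi$ in the direction of its top eigenvector. Then
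$$\psi^+=\psi+\arctan(g\sin\phi\cos\phi\cos\psi),\qquad\psi_0=0 .$$
Thus $\psi$ increases and stays below $\pi/2$.

If $\Theta(S)\le\frac14$, then $\phi\le\pi/6$. Each increment is then at least $cg\phi$ for as long as $\psi\le5\pi/12$. Since $mg\asymp T/\mu^2$ is large,
$$\psi_m\ge\min\{5\pi/12,\,3\phi\}\ge5\phi/2 .$$
The column overshoots, and its new principal angle $\psi_m-\phi$ is at least $3\phi/2$.

Consequently, from any snapshot with $\Theta>\epsilon_0$, the algorithm reaches $\Theta>\frac14$ within a bounded number of epochs, with probability bounded away from zero. Such snapshots occur infinitely often. By the conditional Borel–Cantelli lemma, $\Theta(S_s)>\frac14$ infinitely often, almost surely. ∎
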